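\documentclass[12pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage{booktabs}
\usepackage{float}
\usepackage[margin=2.9cm]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hVar}{\mathop{\widehat{\operatorname{Var}}}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Viol}{\operatorname{Violation}}
\newcommand{\BON}{\operatorname{BON}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\hP}{\widehat P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
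\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ind}{\mathbf 1}

\title[The minimax price of multiple CVaR criteria]{The Minimax Price of
Multiple CVaR Criteria in Tabular Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the minimax regret of episodic tabular reinforcement learning
when the objective and the constraints involve the CVaRs of $d$ reward
signals. For stage-dependent transitions, normalized returns and a level
$\tau\le1/2$, it is
\[
  \widetilde\Theta\Bigl(\min\Bigl\{K,\sqrt{\min\{d,S,H\}\,SAHK/\tau}\Bigr\}\Bigr)
\]
for every number of episodes $K$. The upper bound covers all monotone
Lipschitz functions of the $d$ CVaRs. It also controls the violation of CVaR
constraints without cancellation between episodes, and it needs neither strict
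feasibility nor continuous return laws. The lower bound already holds for the
unweighted average of the CVaRs. Averaging $d$ CVaRs can therefore multiply
the sample complexity by nearly $d$, although averaging $d$ means costs
nothing. The hard instances use an error-correcting code to turn the vector of
residual budgets into a commitment that the policy cannot cheaply revoke.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

The statistical cost of optimizing the conditional value-at-risk (CVaR) of one
return is well understood. For tabular Markov decision processes (MDPs),
\citet{wang2023} showed that the level $\tau$ multiplies the risk-neutral
regret by at least $\tau^{-1/2}$, and attained this factor for returns whose
density is bounded below. \citet{chen2026a} removed the density condition by
observing that the budget chosen by optimism has mean shortfall of order
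$\tau$. Both analyses add one residual budget to the state, and both make
their confidence bounds uniform in that budget at logarithmic cost.

Safety requirements usually involve several signals, such as one cost for each
resource or one reward for each group of users. The state must then carry $d$
budgets, and neither the objective nor the feasible set has the convexity
needed for Lagrangian duality. We ask what this costs statistically. There are
good reasons to expect only a factor $\log d$. That is the cost of evaluating
all $d$ CVaRs of a fixed policy, and an average of $d$ \emph{means} is just
another mean. We show that the true cost is polynomial in $d$, and we identify
where it saturates.

\paragraph{Contribution.}
Theorem~\ref{thm:upper} bounds regret and constraint violation by
$\widetilde O(\sqrt{\kappa SAHK/\tau})$ with $\kappa=\min\{d,S,H\}$. The bound
has no lower-order terms. With $\kappa=\min\{d,S\}$ it also allows different
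levels, each with its own rate. In particular, maximizing a mean under a CVaR
constraint has regret $\widetilde O(\sqrt{SAHK})$ and violation
$\widetilde O(\sqrt{SAHK/\tau})$. Theorem~\ref{thm:lower} shows that the bound
for a common level is tight in all six parameters, up to logarithms. To our
knowledge, these are the first near-minimax regret bounds for CVaR constraints
or for several CVaR objectives, and the first lower bound for them that grows
polynomially with $d$.

\begin{table}[H]
  \caption{Minimax regret for returns in $[0,1]$, omitting logarithms and the
  trivial cap $K$. The first row has stationary transitions and holds for
  large $K$. The other rows have stage-dependent transitions and hold for
  all $K$.}
  \centering
  \small
  \begin{tabular}{@{}lll@{}}
    \toprule
    Result & Criterion & Rate \\
    \midrule
    \citep{wang2023,chen2026a} & one CVaR & $\sqrt{SAK/\tau}$ \\
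    \citep{domingues2021,zhang2024} & average of $d$ means & $\sqrt{SAHK}$ \\
    Corollary~\ref{cor:minimax} & average of $d$ CVaRs
      & $\sqrt{\min\{d,S,H\}SAHK/\tau}$ \\
    Corollary~\ref{cor:minimax} & one CVaR, $d-1$ CVaR constraints
      & the same, for regret plus violation \\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Related work}

Budget augmentation for CVaR goes back to \citet{bauerle2011}. The regret
bounds of \citep{bastani2022,wang2023,chen2024,wang2025,chen2026a} concern a
risk measure of a single return. CVaR constraints are studied by
\citet{borkar2014} and \citet{chow2018}, with asymptotic guarantees, and
\citet{ghosh2025} obtain regret of order $K^{3/4}$ under an entropic-risk
constraint. Regret and violation without cancellation are treated for
constraints on means in \citep{efroni2020,muller2024}. \citet{wang2026}
studies multi-objective learning with a generative model and finds a
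logarithmic dependence on the number of objectives. The lower bound closest in
spirit to ours is that of \citet{chen2026b}, who encodes contexts in the
remaining time and gains a slowly growing factor for a single criterion.

Our proofs borrow several ideas. The bound on the target shortfall is the
self-bound of \citet{chen2026a}. The union bound over doubling schedules is
due to \citet{zhang2024}. Simulating episodes from stored transitions appears
in \citep{fonteneau2010}, and using one half of the data to fix the sample
counts of the other appears in \citep{li2024}. We enforce constraints by a
game against an online learner, as in \citep{miryoosefi2019}, using the Prod
update \citep{cesabianchi2007}. Our multiscale losses combine Maurey's sampling
argument \citep{pisier1981} with truncated bracketing \citep{ossiander1987}.
The lower bound uses the tree of \citet{domingues2021}, a branch of
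probability $\tau$ as in \citep{chen2026b}, and moment matching
\citep{lepski1999,cai2011}. Its code nests expander checks \citep{sipser1996}
in the manner of relaxed locally correctable codes \citep{kumar2024,cohen2024}.

\section{Problem setting and algorithm}
\label{sec:setup}

\subsection{Model and objective}

The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state
$s_1$. We write $x=(h,s,a)$ for a stage--state--action triple and $D=SAH$ for
the number of triples. At $x$, a reward vector $r\in[0,1]^d$ is drawn from a
known law $R_x$, and independently the next state is drawn from an unknown law
$P_x$. The return $Z=\sum_hr_h$ lies in $[0,1]^d$ almost surely under every
policy. Policies may be randomized and history-dependent.

Signal $i$ has a level $\tau_i\in(0,1]$ and the criterion
\citep{rockafellar2000}
\begin{equation}
  \rho_i(\pi):=\cvar_{\tau_i}(Z_i)
  =\max_{b\in[0,1]}\bigl\{b-\tau_i^{-1}\E^\pi[(b-Z_i)^+]\bigr\}.
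  \label{eq:cvar}
\end{equation}
The maximum is attained at any $\tau_i$-quantile, and $\tau_i=1$ gives the
mean. The learner is given thresholds $\underline c\in[0,1]^d$ and a function
$\Psi:[0,1]^d\to\mathbb R$ that is nondecreasing in each coordinate and
$1$-Lipschitz in the maximum norm. Examples are a single coordinate, the
average and the minimum. We assume that some policy has
$\rho(\pi)\ge\underline c$, and let $\Psi^*$ be the supremum of
$\Psi(\rho(\pi))$ over such policies. If $\pi_k$ is played in episode $k$, put
\[
  \Reg(K):=\sum_{k=1}^K\bigl(\Psi^*-\Psi(\rho(\pi_k))\bigr)^+,
  \quad
  \Viol(K):=\sum_{k=1}^K\max_i\bigl(\underline c_i-\rho_i(\pi_k)\bigr)^+.
\]
Throughout, $C$ denotes a universal constant that may change between lines,
and $C_0$ is a fixed, sufficiently large universal constant.

\subsection{Budgets and certificates}

Fix $\delta\in(0,1)$. Let $\kappa=\min\{d,S,H\}$ if all levels are equal, and
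$\kappa=\min\{d,S\}$ otherwise. Define
\[
  L:=\log\frac{16DKd}{\delta},
  \qquad
  \eps:=L^3\sqrt{\frac{\kappa D}{K}},
  \qquad
  w_i:=\frac{\eps}{\sqrt{\tau_i}}\,
  \ind\Bigl\{\frac{\eps}{\sqrt{\tau_i}}\le\frac1{200}\Bigr\}.
\]
Our bound is trivial if every $w_i$ vanishes, so we assume otherwise. Then
$K^{-1/2}\le\eps\le1/200$.

Round each reward up to the grid $\cB=\{0,\frac1{HK},\ldots,1\}$ and clip
accumulated rewards at $1$. This increases each $Z_i$, and hence each
$\rho_i(\pi)$, by an amount in $[0,1/K]$. Until the last step of the proof of
Theorem~\ref{thm:upper}, all returns and criteria are the rounded ones.

An augmented state is $z=(h,s,y)$, where $y\in\cB^d$ is the accumulated reward.
The initial one is $z_1=(1,s_1,0)$. For a function $f$ of augmented states,
$Pf(z,a)$ and $\Var f(z,a)$ are the mean and variance of
$f(h+1,s',(y+r)\wedge1)$ under $R_x\otimes P_x$, where $x=(h,s,a)$. Hats
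indicate that $P_x$ is replaced by an estimate $\hP_x$. Let $\nu(z)$ be the
supremum, over all policies and transition kernels, of the probability of
visiting $z$. We view $\nu$ as a measure. Its total mass satisfies
\begin{equation}
  \sum_z\nu(z)\le(H+1)S\min\{|\cB|^d,(SA)^H\}\le\mathrm e^{C\min\{d,H\}L}.
  \label{eq:nu}
\end{equation}
For the second term of the minimum, draw one reward for each triple in advance
and take a union bound over state--action sequences.

A \emph{certificate} is a pair $(b,c)\in\cB^d\times[0,1]^d$ with $c\le b$. It
defines losses and targets
\[
  \ell_i(y):=w_i(b_i-y_i)^+,
  \qquad
  \mu_i:=w_i\tau_i(b_i-c_i).
\]
By \eqref{eq:cvar}, every policy satisfies, when $w_i>0$,
\begin{equation}
  \sqrt{\tau_i}\,\bigl(c_i-\rho_i(\pi)\bigr)
  \le\eps^{-1}\bigl(\E^\pi[\ell_i]-\mu_i\bigr).
  \label{eq:certificate}
\end{equation}
Here and below, functions of $y$ inside $\E^\pi$ are evaluated at $Z$. Since
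$c_i\ge0$, the target shortfall $\tau_i(b_i-c_i)$ is at most $\tau_i$. In our
scaling this self-bound reads
\begin{equation}
  0\le\mu_i\le w_i,\qquad w_i\mu_i\le\eps^2.
  \label{eq:self}
\end{equation}
For a probability vector $\lambda\in\mathbb R^d$, put
\[
  u:=\sum_i\lambda_i\ell_i,
  \qquad
  v:=\sum_i\lambda_iw_i\ell_i,
  \qquad
  X_i:=(1-85w_i)\ell_i-\mu_i.
\]
Then $u^2\le v$ by Jensen's inequality, and $|X_i|\le w_i$.

\subsection{Terminal losses}

Let $\gamma_j=2^{-j}$. To each pair $(b,\lambda)$ we attach losses
$\psi_1,\ldots,\psi_J$, floors $f_1,\ldots,f_J$, and an exceptional set
$\cN_{b,\lambda}$ of terminal states. None of these depends on the data.

\emph{Plain case: $\kappa=\min\{d,S\}$.} Take $J=1$, $\psi_1=u$, $f_1=0$ and
$\cN_{b,\lambda}=\emptyset$.

\emph{Sparse case: $\kappa=H<\min\{d,S\}$.} All weights now equal some $w>0$.
With $Y(y):=\sum_i\lambda_i(b_i-y_i)^+$ we have $u=wY$ and $v=w^2Y$. Let $J$ be
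the least integer with $\gamma_J\le\eps$, so $1\le J\le L$. For $1\le j\le J$,
sample $t_j=\lceil C_04^jHL\rceil$ indices independently from $\lambda$, and let
$Y_j(y)$ be the average of $(b_i-y_i)^+$ over them. Let $\cN_{b,\lambda}$ be the
set of terminal states at which
\begin{equation}
  \bigl|\sqrt{Y_j}-\sqrt Y\bigr|\le\gamma_j\qquad(1\le j\le J)
  \label{eq:maurey}
\end{equation}
fails. The Chernoff--Hoeffding bound \citep[Theorem~1]{hoeffding1963} and the
inequality $\operatorname{kl}(p,q)\ge(\sqrt p-\sqrt q)^2$ show that a given
state is exceptional with probability at most $2J\mathrm e^{-C_0HL}$. By
\eqref{eq:nu}, we can therefore fix the samples so that
\begin{equation}
  \nu(\cN_{b,\lambda})\le1/K\le\eps^2.
  \label{eq:exceptional}
\end{equation}
Put $f_j:=9w\gamma_j^2$ and $\psi_0:=f_0$, and define
\[
  U_j:=w\max\bigl\{3\gamma_j,\sqrt{Y_j}+\gamma_j\bigr\}^2,
  \qquad
  \psi_{j+1}:=\max\bigl\{\psi_j-\tfrac34\gamma_j^2,\ \min\{\psi_j,U_{j+1}\}\bigr\}.
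\]

In both cases $0\le f_j\le\psi_j\le1$, and the differences $\psi_j-\psi_{j+1}$
and $f_j-f_{j+1}$ lie in $[0,\frac34\gamma_j^2]$ for $1\le j<J$.

\subsection{The algorithm}

Every real episode is designated in advance as \emph{open} or \emph{sealed}.
Open episodes are used for estimation. The successor states seen in sealed
episodes are stored, in one queue for each triple, and are used only for
simulation. The algorithm runs the following three steps in phases
$p=1,2,\ldots$, and stops after $K$ real episodes.

\emph{Planning.} Let $N_p(x)$ count the open visits to $x$ before phase $p$, and
let $n_p(x)$ be the largest element of $\{0,1,2,4,\ldots\}$ not exceeding it.
Let $\hP_x$ be the empirical law of the first $n_p(x)$ successors observed in
these visits, or a fixed law if $n_p(x)=0$. Put
$\BON(x):=C_0\kappa L/(n_p(x)\vee1)$. For every $(b,\lambda)$ and
$1\le j\le J$, set $W_j=\psi_j$ at stage $H+1$ and
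\begin{equation}
  W_j(z):=\max\Bigl\{f_j,\ \min_a\bigl[\hP W_j(z,a)-\BON(h,s,a)\bigr]\Bigr\}.
  \label{eq:backup}
\end{equation}
The algorithm uses only $W:=W_J$ and the policy $\pi_{b,\lambda}$ that takes
its minimizing actions. The other $W_j$, together with $W_0:=0$, serve the
analysis. Backward induction gives
\begin{equation}
  f_j\le W_j\le1\quad(1\le j\le J),
  \qquad
  0\le W_j-W_{j+1}\le\tfrac34\gamma_j^2\quad(1\le j<J).
  \label{eq:ranges}
\end{equation}
Call a certificate $(b,c)$ \emph{plausible} if $c\ge\underline c$ and
\begin{equation}
  W(z_1)\le\langle\lambda,\mu\rangle+42\eps^2
  \qquad\text{for every }\lambda.
  \label{eq:plausible}
\end{equation}
These certificates form a compact set. Select one, $(b^p,c^p)$, that maximizes
$\Psi(c)$. If there is none, select any certificate.

\emph{Rehearsal.} For $t=1,2,\ldots$, simulate one episode of
$\pi_{p,t}:=\pi_{b^p,\lambda_t}$, where
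\[
  \lambda_{t,i}\propto\prod_{t'<t}\bigl(1+X_i(Z^{t'})\bigr)
\]
and $Z^{t'}$ is the return of simulation $t'$ of this phase. Rewards are drawn
from their known laws. A transition from $x$ consumes the next unused entry of
the queue at $x$, and no entry is ever reused. If this is the $n$th entry of
the queue, the simulation \emph{stalls} when $n>N_p(x)/4-2L$ or when the entry
has not yet been stored. The step ends at the first stall. Let $M_p\ge1$ be
the number of simulations started.

\emph{Play.} Let $\bar\pi_p$ be the policy that follows one of
$\pi_{p,1},\ldots,\pi_{p,M_p}$, drawn uniformly at the start of the episode.
Play it for $48M_p$ open episodes and $48M_p$ sealed episodes.

An individual $\pi_{p,t}$ may violate the constraints badly. The purpose of
rehearsal is to find a good mixture without spending real episodes.

\subsection{Auxiliary concentration bounds}

Every achievable law of $Z$ is achieved by a randomized Markov policy on the
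finite augmented state space. By compactness, one such policy $\pi^*$ maximizes
$\Psi(\rho(\pi))$ subject to $\rho(\pi)\ge\underline c$. Let $c^*=\rho(\pi^*)$,
and let $b^*\in\cB^d$ collect maximizers in \eqref{eq:cvar}. Since rewards were
rounded up, $\Psi(c^*)\ge\Psi^*$. For the certificate $(b^*,c^*)$ we have
$\E^{\pi^*}[\ell_i]=\mu_i$, and we define
\[
  V_i(z):=(1+37w_i)\,\E^{\pi^*}[\ell_i\mid z]\in[0,1].
\]
Let $q^\pi(x)$ be the probability that $\pi$ visits $x$.

\begin{proposition}[Auxiliary bounds]
\label{prop:aux}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(i)] There is a set $\cN^*$ with $\nu(\cN^*)\le\eps^2$ such that, in every
phase and for all $i$, $a$ and nonterminal $z\notin\cN^*$,
\[
  |(\hP-P)V_i(z,a)|\le\hVar V_i(z,a)+\BON(x).
\]
\item[(ii)] There are numbers $\xi_x\ge0$ with $\sum_x\xi_x\le C\kappa DL^2$
such that, in every phase $p$, for all $b$, $\lambda$ and $0\le j<J$, and at
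every $(z,a)$,
\[
  |(\hP-P)(W_{j+1}-W_j)|
  \le\frac{\Var(W_{j+1}-W_j)}{16J\gamma_j^2}+\frac{J\xi_x}{n_p(x)\vee1}.
\]
\item[(iii)] There are at most $CDL$ phases, $\sum_pM_p\le2K$, and for every $x$,
\[
  \sum_p\sum_{t\le M_p}\frac{q^{\pi_{p,t}}(x)}{n_p(x)\vee1}\le CL^2.
\]
\item[(iv)] For every phase $p$ and every $i$,
\[
  \sum_{t\le M_p}\E^{\pi_{p,t}}[X_i-2X_i^2]
  \le\sum_{t\le M_p}\E^{\pi_{p,t}}[\langle\lambda_t,X\rangle]+3L.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:aux}. The rest of the upper-bound argument
is deterministic.

\section{A self-bounding potential}
\label{sec:potential}

We first record how well the terminal losses approximate $u$.

\begin{lemma}[Brackets]
\label{lem:brackets}
Outside $\cN_{b,\lambda}$,
\[
  u\le\psi_J\le u+35v+3\eps^2,
  \qquad
  (\psi_j-\psi_J)^2\le f_j^2+169\gamma_j^2v\quad(1\le j<J).
\]
\end{lemma}

\begin{proof}
Only the sparse case needs an argument. Put $E_j:=f_j+4\gamma_j\sqrt v$. By
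\eqref{eq:maurey}, $u\le U_j\le u+E_j$. Since $\psi_0=9w\ge u$, every $\psi_j$
is at least $u$.

We have $\psi_0\le u+E_0$. If $\gamma_j\ge8\sqrt v$, then
\[
  E_j-E_{j+1}=\tfrac{27}4w\gamma_j^2+2\gamma_j\sqrt v\le\tfrac34\gamma_j^2,
\]
so $\psi_j\le u+E_j$ implies $\psi_{j+1}\le u+E_{j+1}$. At the first index with
$\gamma_j<8\sqrt v$ we have $E_j\le(576w+32)v\le35v$. The losses decrease in
$j$, so
\begin{equation}
  0\le\psi_j-u\le\max\{E_j,35v\}\qquad\text{for all }j.
  \label{eq:bracket}
\end{equation}
As $E_J\le3\eps^2+2v$, the first claim follows.

If $\sqrt Y\le\gamma_j$, then $U_i=f_i$ for $1\le i\le j$. Hence $\psi_j=f_j$
and $(\psi_j-\psi_J)^2\le f_j^2$. If $\sqrt Y>\gamma_j$, then
$E_j\le13\gamma_j\sqrt v$. Combining \eqref{eq:bracket} with
$0\le\psi_j-\psi_J\le\gamma_j^2$ gives
$(\psi_j-\psi_J)^2\le\max\{169,35\}\gamma_j^2v$.
\end{proof}

\begin{lemma}[Optimism]
\label{lem:optimism}
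On the event of Proposition~\ref{prop:aux}, the certificate $(b^*,c^*)$ is
plausible in every phase.
\end{lemma}

\begin{proof}
Fix a phase and $\lambda$, and take $b=b^*$. Let
$\cN=\cN^*\cup\cN_{b^*,\lambda}$. Let $\omega(z)$ be the probability that
$\pi^*$, started at $z$ in the estimated MDP, visits $\cN$. Then
$\omega(z_1)\le\nu(\cN)\le2\eps^2$. With $\phi(t)=t-t^2$, we claim that
\begin{equation}
  W\le\sum_i\lambda_i\phi(V_i)+3\eps^2+\omega.
  \label{eq:optimism}
\end{equation}
This is clear on $\cN$, where $\omega=1$. At the other terminal states it
follows from Lemma~\ref{lem:brackets}, because there $V_i^2\le2w_i\ell_i$ and so
$\phi(V_i)\ge(1+35w_i)\ell_i$.

Now let $z\notin\cN$ be nonterminal, and assume the claim at the next stage.
Since $\phi$ is $1$-Lipschitz on $[0,1]$, Proposition~\ref{prop:aux}(i) gives,
for every action,
\[
  \hP\phi(V_i)-\BON=\phi(\hP V_i)-\hVar V_i-\BON\le\phi(PV_i).
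\]
Bound the minimum in \eqref{eq:backup} by the average over
$a\sim\pi^*(\cdot\mid z)$, and use the concavity of $\phi$. The result is at most
the right side of \eqref{eq:optimism}. So is the floor $f_J\le\eps^2$, which
proves the claim. Finally, \eqref{eq:self} gives
\[
  W(z_1)\le\sum_i\lambda_i(1+37w_i)\mu_i+5\eps^2
  \le\langle\lambda,\mu\rangle+42\eps^2.\qedhere
\]
\end{proof}

The next lemma is the central estimate. For a policy $\pi$, define its width in
phase $p$ by
\[
  \Gamma_p(\pi):=\sum_xq^\pi(x)\,\frac{2C_0\kappa L+2J^2\xi_x}{n_p(x)\vee1}.
\]

\begin{lemma}[Potential bound]
\label{lem:potential}
On the event of Proposition~\ref{prop:aux}, every certificate that is plausible
in phase $p$ satisfies, for every $\lambda$,
\[
  \E^{\pi_{b,\lambda}}[\langle\lambda,X\rangle]
  \le54\eps^2+\Gamma_p(\pi_{b,\lambda}).
\]
\end{lemma}

\begin{proof}
Put $\Delta_j:=W_j-W$. Then $\Delta_0=-W$ and $\Delta_J=0$, and
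\eqref{eq:ranges} gives $0\le\Delta_j\le\gamma_j^2$ for $j\ge1$. Define
\[
  \Phi:=W-\frac1{2J}\Bigl(W^2+\sum_{j=1}^{J-1}
  \frac{\Delta_j^2-f_j^2}{\gamma_j^2}\Bigr).
\]

\emph{One step.} Fix a nonterminal $z$, and evaluate all operators at $z$ and
the action of $\pi_{b,\lambda}$. Let
\[
  \zeta:=\sum_{j=0}^{J-1}|(\hP-P)(W_{j+1}-W_j)|,
  \qquad
  \beta:=\zeta+\BON(x),
  \qquad
  \Sigma:=\sum_{j=0}^{J-1}\frac{\Var\Delta_j}{\gamma_j^2}.
\]
The recursion \eqref{eq:backup} gives $\hP W-\BON(x)\le W(z)\le\hP W$ and
$W_j(z)\le\hP W_j$. Also $|(\hP-P)\Delta_j|\le\zeta$ for every $j$. Hence
\[
  |PW-W(z)|\le\beta,
  \qquad
  P\Delta_j\ge\Delta_j(z)-\beta\quad(j\ge1).
\]
For all $0\le j<J$ it follows that
\begin{align*}
  P(\Delta_j^2)
  &\ge\Var\Delta_j+\Delta_j(z)^2+2\Delta_j(z)\bigl(P\Delta_j-\Delta_j(z)\bigr)\\
  &\ge\Var\Delta_j+\Delta_j(z)^2-2\gamma_j^2\beta.
\end{align*}
Therefore $P\Phi-\Phi(z)\le2\beta-\Sigma/(2J)$. Since
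$\Var(W_{j+1}-W_j)\le2\Var\Delta_j+2\Var\Delta_{j+1}$,
Proposition~\ref{prop:aux}(ii) gives
\[
  \zeta\le\frac{\Sigma}{4J}+\frac{J^2\xi_x}{n_p(x)\vee1}.
\]
The two multiples of $\Sigma$ cancel. Summing along an episode yields
\begin{equation}
  \E^{\pi_{b,\lambda}}[\Phi(z_{H+1})]\le\Phi(z_1)+\Gamma_p(\pi_{b,\lambda}).
  \label{eq:telescope}
\end{equation}

\emph{Initial state.} In the plain case, $\Phi(z_1)\le W(z_1)$. In the sparse
case, $\Delta_j\ge(f_j-W)^+$ implies
$f_j^2-\Delta_j^2\le2f_jW=18w\gamma_j^2W$, so $\Phi(z_1)\le(1+9w)W(z_1)$. In
both cases \eqref{eq:plausible} and \eqref{eq:self} give
\[
  \Phi(z_1)\le\langle\lambda,\mu\rangle+53\eps^2.
\]

\emph{Terminal states.} The map $t\mapsto t-t^2/2$ is increasing on $[0,1]$, and
$u^2\le v$. Outside $\cN_{b,\lambda}$, Lemma~\ref{lem:brackets} thus gives
\[
  \Phi\ge\psi_J-\tfrac12\psi_J^2-\tfrac{169}2v\ge u-85v.
\]
On $\cN_{b,\lambda}$ we still have $\Phi\ge-\frac12\ge u-85v-1$. By
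\eqref{eq:exceptional}, the left side of \eqref{eq:telescope} is at least
$\E^{\pi_{b,\lambda}}[u-85v]-\eps^2$. It remains to note that
$\langle\lambda,X\rangle=u-85v-\langle\lambda,\mu\rangle$.
\end{proof}

The floors are what preserves the rate $\tau^{-1/2}$ in the sparse case. A
coarse bracket exceeds the loss by $f_j$ even on trajectories with no
shortfall, and this error is too large to pay. The same $f_j^2$ appears at both
ends of the episode and cancels in \eqref{eq:telescope}.

\section{Regret analysis}
\label{sec:regret}

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $\kappa=\min\{d,S,H\}$ if all levels are equal, and $\kappa=\min\{d,S\}$
otherwise. Let $\tau_\Psi$ be the smallest level among the coordinates on which
$\Psi$ depends. For every $K\ge1$, with probability at least $1-\delta$, the
algorithm of Section~\ref{sec:setup} satisfies
\begin{align*}
  \Reg(K)&\le CL^3\sqrt{\kappa SAHK/\tau_\Psi},\\
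  \sum_{k=1}^K\max_i\sqrt{\tau_i}\,\bigl(\underline c_i-\rho_i(\pi_k)\bigr)^+
  &\le CL^3\sqrt{\kappa SAHK}.
\end{align*}
\end{theorem}

\begin{proof}
Work on the event of Proposition~\ref{prop:aux}. By Lemma~\ref{lem:optimism},
the selected certificate of every phase is plausible, and
\begin{equation}
  c^p\ge\underline c,\qquad\Psi(c^p)\ge\Psi^*.
  \label{eq:targets}
\end{equation}
Fix a phase and put $G_p:=3L+\sum_{t\le M_p}\Gamma_p(\pi_{p,t})$.
Proposition~\ref{prop:aux}(iv) and Lemma~\ref{lem:potential} give
\[
  \E^{\bar\pi_p}[X_i-2X_i^2]\le54\eps^2+G_p/M_p.
\]
By \eqref{eq:self}, $X_i^2\le\ell_i^2+\mu_i^2\le w_i\ell_i+\eps^2$. Using
\eqref{eq:self} once more,
\[
  (1-87w_i)\bigl(\E^{\bar\pi_p}[\ell_i]-\mu_i\bigr)
  \le56\eps^2+87w_i\mu_i+\frac{G_p}{M_p}
  \le143\eps^2+\frac{G_p}{M_p}.
\]
Since $1-87w_i\ge1/2$, inequality \eqref{eq:certificate} shows that
\begin{equation}
  \sqrt{\tau_i}\,\bigl(c_i^p-\rho_i(\bar\pi_p)\bigr)^+
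  \le300\eps+\frac{2G_p}{\eps M_p}
  \label{eq:phase}
\end{equation}
when $w_i>0$. When $w_i=0$, the same bound holds because
$\sqrt{\tau_i}<200\eps$.

Parts (ii) and (iii) of Proposition~\ref{prop:aux} give
\[
  \sum_pG_p\le CDL^2+CL^2\sum_x(\kappa L+L^2\xi_x)\le C\kappa DL^6=CK\eps^2.
\]
Phase $p$ has at most $96M_p$ real episodes. Writing $p(k)$ for the phase of
episode $k$ and summing \eqref{eq:phase}, we obtain
\begin{equation}
  \sum_{k=1}^K\max_i\sqrt{\tau_i}\,\bigl(c_i^{p(k)}-\rho_i(\pi_k)\bigr)^+
  \le CK\eps=CL^3\sqrt{\kappa DK}.
  \label{eq:tracking}
\end{equation}
Returning to unrounded rewards adds at most $1$ to the left side. Both claims
now follow from \eqref{eq:targets} and \eqref{eq:tracking}, because
$\Psi(c)-\Psi(c')$ is at most the largest $(c_i-c_i')^+$ among the coordinates
on which $\Psi$ depends.
\end{proof}

Taking $d=2$, $(\tau_1,\tau_2)=(1,\tau)$ and $\Psi(c)=c_1$ gives the usual
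formulation of risk-constrained learning.

\begin{corollary}[Mean under a CVaR constraint]
For every feasible problem of maximizing $\E[Z_1]$ subject to
$\cvar_\tau(Z_2)\ge\underline c_2$, and every $K\ge1$, with probability at least
$1-\delta$,
\[
  \Reg(K)\le CL^3\sqrt{SAHK},
  \qquad
  \Viol(K)\le CL^3\sqrt{SAHK/\tau}.
\]
\end{corollary}

\section{A matching lower bound}
\label{sec:lower}

In the hard instances, the policy writes a word $\by$ into its accumulated
rewards. It then draws a position $j$ and a bit $\sigma$ from an unknown
transition law, and it is paid if its word predicts $\sigma$ at position $j$.
An average of CVaRs barely notices one coordinate. With a direct encoding, the
policy could therefore contradict its $j$th bit at negligible cost after seeing
$\sigma$. The following code prevents this.

Let $N$ be a power of two and $\Lambda:=\log_2N$. Let $g$ be the power of two
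in $[\Lambda^2,2\Lambda^2)$, and put $\eta:=1/(512g^2)$ and $m:=N/16$.

\begin{lemma}[Binding code]
\label{lem:code}
For all sufficiently large $N$ there are a set $I\subset[N]$ of size $m$ and,
for $j\in I$, functions
\[
  \pen_j(\by,\bx)=\frac1N\sum_{l=1}^N|\bx_l-\by_l|
  +\frac1N\sum_{l=1}^N|F_{j,l}(\bx)|,
  \qquad\bx,\by\in\{0,1\}^N,
\]
with the following properties.
\begin{enumerate}
\item[(a)] Each $F_{j,l}$ is a sum of some bits of $\bx$ minus a constant, and
$|F_{j,l}|\le6g$.
\item[(b)] Every pattern in $\{0,1\}^I$ extends to a word $\by$ with
$\pen_j(\by,\by)=0$ for all $j\in I$.
\item[(c)] If $\pen_j(\by,\bx)<\eta/4$ and $\pen_j(\by,\bx')<\eta/4$, then
$\bx_j=\bx_j'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a dyadic interval $B\subset[N]$ a \emph{block} if $|B|\ge1/\eta$. For each
block, of size $n$ say, we first find a zero--one matrix $\mathsf A_B$ with
$5n/g$ rows, each containing at most $6g$ ones, such that
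\begin{equation}
  \|\mathsf A_B\bz\|_1\ge\|\bz\|_1
  \qquad\text{for all }\bz\in\{0,\pm1\}^B\text{ with }\|\bz\|_1\le\eta n.
  \label{eq:expander}
\end{equation}
Split the rows into five groups of size $n/g$. Give each column a single one in
each group, independently and uniformly. Expose the $5t$ ones of a fixed set of
$t\le\eta n$ columns in turn. Each falls in a previously hit row with
conditional probability at most $tg/n$. Thus some set of $t$ columns has at
least $2t$ such repeats with probability at most
\[
  (\mathrm en/t)^t\,2^{5t}(tg/n)^{2t}=(32\mathrm eg^2t/n)^t\le4^{-t}.
\]
These probabilities sum to at most $1/3$. With fewer than $2t$ repeats, more
than $t$ rows meet the set exactly once, which gives \eqref{eq:expander}. Each
row sum is binomial with mean $g$, so some row sum exceeds $6g$ with
probability at most $5N2^{-6g}<1/3$. Hence the matrix exists.

Blocks have at most $\Lambda$ different sizes. The vector
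$(\mathsf A_B\by_B)_B$ therefore takes at most
$(6g+1)^{5N\Lambda/g}\le2^{N/2}$ values when $N$ is large. Some value
$(\mathbf t_B)_B$ is taken by at least $2^{N/2}>(16\mathrm e)^{m}$ words. By the
Sauer--Shelah lemma, these words shatter a set $I$ of $m$ positions. Define
\[
  \pen_j(\by,\bx):=\frac{\|\bx-\by\|_1}{N}
  +\sum_{B\ni j}\frac{\|\mathsf A_B\bx_B-\mathbf t_B\|_1}{|B|}.
\]
Repeating each row of $\mathsf A_B$ exactly $N/|B|$ times gives at most
$5N\Lambda/g\le N$ forms $F_{j,l}$, which we pad with zero forms. Properties
(a) and (b) follow.

For (c), let $\bz=\bx-\bx'$. Then $\|\bz\|_1<\eta N/2$. Suppose that a block
$B\ni j$ has $\|\bz_B\|_1\le\eta|B|$. By \eqref{eq:expander} and the two penalty
bounds,
\[
  \|\bz_B\|_1\le\|\mathsf A_B\bz_B\|_1<\eta|B|/2.
\]
Hence the half of $B$ containing $j$ satisfies the same hypothesis. Descending
to the block of size $1/\eta$ gives $\|\bz_B\|_1<1/2$, so $\bz_j=0$.
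\end{proof}

Fix $\alpha\in(0,1]$. For $\theta\in[-1,1]^I$, let $P_\theta$ be the law of
$(j,\sigma)$ in which $j$ is uniform on $I$ and $\sigma\in\{0,1\}$ equals $1$
with conditional probability $(1+\alpha\theta_j)/2$. The best predictor of
$\sigma$ from $j$ errs with probability $(1-\alpha\|\theta\|)/2$, where
$\|\theta\|:=m^{-1}\sum_j|\theta_j|$.

\begin{lemma}[Indistinguishable priors]
\label{lem:priors}
For all sufficiently large $N$ there are priors $\Pi_0,\Pi_1$ on $[-1,1]^I$ such
that $\|\theta^1\|-\|\theta^0\|\ge1/(C\Lambda)$ whenever $\theta^0$ and
$\theta^1$ lie in their respective supports. If $n\alpha^2\le m$, the two
mixtures of $P_\theta^{\otimes n}$ are within $1/4$ in total variation.
\end{lemma}

This standard moment-matching fact is proved in Appendix~\ref{app:priors}.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $S\ge8$, $A\ge2$, $H\ge8\log_2S$ and $d,K\ge1$. Let all levels equal
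$\tau\in(0,1/2]$, and put $\kappa=\min\{d,S,H\}$. There is a known deterministic
reward function with the following property. For the unconstrained objective
$\Psi(c)=d^{-1}\sum_ic_i$, every learner has, for some transition kernel,
\[
  \E[\Reg(K)]\ge\frac{1}{C\log^7(2\kappa)}
  \min\Bigl\{K,\sqrt{\kappa SAHK/\tau}\Bigr\}.
\]
The same bound holds for $\E[\Reg(K)+\Viol(K)]$ when $\Psi(c)=c_1$, with
suitable thresholds on the other signals.
\end{theorem}

\begin{proof}
Assume first that $\kappa$ exceeds a large constant, and let $N$ be the largest
power of two with $N\le\kappa/8$.

\emph{Transitions.} At stage $1$, with probability $1-\tau$, the episode enters
an absorbing state that pays $1/2$ on every signal at stage $H$. Otherwise the
episode is \emph{active} and has three parts.
\begin{enumerate}
\item During $N$ stages in a single state, the actions specify the bits of a
word $\by$.
\item During the next $\lfloor H/2\rfloor$ stages, the policy waits for as long
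as it chooses and then descends a complete binary tree with more than $S/8$
leaves and at most $S/2$ nodes. It is forced to leave the waiting state in time
to reach a leaf. A triple consisting of a stage, a leaf and an action is an
\emph{arm}. Arm $\iota$ leads to a state $(j,\sigma)\sim P_{\theta^\iota}$,
where the episode then remains.
\item During the next $N$ stages, the actions specify the bits of a word $\bx$.
\end{enumerate}
This fits within $S$ states and ends before stage $H$. Each leaf can be reached
at $H/4$ or more stages, so the number of arms satisfies $M\ge SAH/32\ge8$.

\emph{Rewards.} For each $(j,\sigma)$, list the $2N$ forms $\bx_l-\by_l$ and
$F_{j,l}(\bx)$, then $\eta N/4$ copies of $|\bx_j-\sigma|$, and then zero forms
until the list has length $3N$. Each listed form $F$ is affine in the bits, with
coefficients in $\{0,\pm1\}$, and $|F|\le6g$. Assign two signals to it, with
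active returns
\[
  \frac12+\frac F{12g}\qquad\text{and}\qquad\frac12-\frac F{12g}.
\]
These returns lie in $[0,1]$ and come from nonnegative deterministic rewards.
Indeed, $\pm F$ equals its minimum plus a sum of literals, where a literal is a
bit or its complement. We pay $1/(12g)$ when a literal is set to one, and we pay
the remaining nonnegative constant at stage $H$. The forms involving $\by$ do
not depend on $(j,\sigma)$, so the payments in part~(1) are well defined.
Repeat these $6N$ signals $\lfloor d/(6N)\rfloor$ times, and give any remaining
signal the constant return $1/2$.

\emph{Value of a policy.} Under every policy,
$\Pr(Z_i<1/2)\le\tau\le\Pr(Z_i\le1/2)$. Thus $1/2$ is a $\tau$-quantile, and
$\rho_i(\pi)=\frac12-\E^\pi[(\frac12-Z_i)^+\mid\text{active}]$. Averaging over
the signals gives
\begin{equation}
  \Psi(\rho(\pi))=\frac12-\chi\,
  \E^\pi\Bigl[\pen_j(\by,\bx)+\frac\eta4|\bx_j-\sigma|\Bigm|\text{active}\Bigr],
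  \label{eq:hard-value}
\end{equation}
where $\chi=\lfloor d/(6N)\rfloor N/(12gd)\ge1/(144g)$.

By Lemma~\ref{lem:code}(c), all $\bx$ with $\pen_j(\by,\bx)<\eta/4$ have the same
$j$th bit. Call it $\hat\sigma_j(\by)$, or put $\hat\sigma_j(\by)=0$ if there is
no such $\bx$. The integrand in \eqref{eq:hard-value} is at least
$\frac\eta4\ind\{\hat\sigma_j(\by)\ne\sigma\}$. Since $\by$ is chosen before
$(j,\sigma)$ is drawn, the mean of the integrand given arm $\iota$ is at least
$\frac\eta8(1-\alpha\|\theta^\iota\|)$. By Lemma~\ref{lem:code}(b), this value
is attained by the \emph{honest} policy for arm $\iota$, which takes $\bx=\by$
to be a zero-penalty extension of the best predictor.

Under the null prior, draw all $\theta^\iota$ independently from $\Pi_0$. Under
alternative $\iota$, draw $\theta^\iota$ from $\Pi_1$ instead. Let $T_\iota$ be
the number of pulls of arm $\iota$, and let
\[
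  T_\iota':=\sum_{k=1}^K\Pr\nolimits^{\pi_k}(\text{arm }\iota\text{ is pulled}
  \mid\text{active}).
\]
Then $\sum_\iota T_\iota'=K$ and $\E[T_\iota]=\tau\E[T_\iota']$. Under
alternative $\iota$, comparison with its honest policy and
Lemma~\ref{lem:priors} give
\begin{equation}
  \Reg(K)\ge\frac{\chi\eta\alpha}{C\Lambda}(K-T_\iota')
  \ge\frac{\alpha}{C\Lambda^7}(K-T_\iota').
  \label{eq:gap}
\end{equation}

\emph{Change of measure.} Choose
\[
  n:=\lfloor8\tau K/M\rfloor,
  \qquad
  \alpha:=\min\bigl\{1,\sqrt{mM/(64\tau K)}\bigr\},
\]
so that $n\alpha^2\le m/8$. Under the null prior, some arm $\iota$ has
$\E[T_\iota']\le K/M$. By Markov's inequality, the event
\[
  \mathcal E:=\{T_\iota\le n,\ T_\iota'\le K/2\}
\]
has null probability at least $1-1/8-2/M\ge5/8$. This event is determined by the
first $n$ outcomes of arm $\iota$, together with independent randomness whose
law is the same under both priors. By Lemma~\ref{lem:priors}, $\mathcal E$ has
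probability at least $3/8$ under alternative $\iota$. Now \eqref{eq:gap} gives
expected regret at least $\alpha K/(C\Lambda^7)$ on average over this prior,
and hence for some kernel. Since $m\ge\kappa/256$ and $M\ge SAH/32$, this is the
stated bound.

\emph{Bounded $\kappa$.} Omit parts (1) and (3), take $m=1$, and pay $\sigma/2$
on every signal in active episodes. Let $\Pi_0$ and $\Pi_1$ be the point masses
at $0$ and $1$. The gap between arms is $\alpha/4$, and the total variation
distance after $n$ pulls is at most $\frac12\sqrt{(1+\alpha^2)^n-1}\le1/4$. The
same change of measure applies. All signals coincide, so both claims follow.

\emph{Constraints.} For large $\kappa$, relabel the signals so that signal $1$
has active return $\frac12-|\bx_j-\sigma|/(12g)$. Impose the threshold $1/2$ on
the signals arising from $\pen_j$, and the threshold $0$ on the others. The
honest policy $\pi^\circ$ for the special arm is feasible. Every signal is a
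copy of signal $1$, or has threshold $\rho_i(\pi^\circ)=1/2$, or has CVaR $1/2$
under all policies. Hence $d^{-1}\sum_i(\rho_i(\pi^\circ)-\rho_i(\pi_k))$ is at
most the regret plus the violation in episode $k$, and \eqref{eq:gap} holds for
$\Reg(K)+\Viol(K)$.
\end{proof}

Each episode contributes at most $1$ to the regret and to the violation.
Theorem~\ref{thm:upper} with $\delta=1/(2K)$ therefore gives the following
conclusion.

\begin{corollary}[Minimax rate]
\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:lower}, the minimax value of
$\E[\Reg(K)+\Viol(K)]$ over the problems of Section~\ref{sec:setup} equals
\[
  \min\Bigl\{K,\sqrt{\min\{d,S,H\}\,SAHK/\tau}\Bigr\}
\]
up to a factor polynomial in $\log(SAHKd)$. This remains true when the class is
restricted to the unconstrained average of the $d$ CVaRs, or to one CVaR
objective with $d-1$ CVaR constraints.
\end{corollary}

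\section{Discussion}
\label{sec:discussion}

The three terms of $\min\{d,S,H\}$ correspond to three descriptions of a
next-stage value function. It is determined by $O(d)$ budgets and multipliers.
It is a vector with $S$ entries. To accuracy $\gamma$, it is also determined by
$\widetilde O(H/\gamma^2)$ sampled signals. Theorem~\ref{thm:lower} shows that
the shortest of these descriptions must be paid for by every algorithm. The
tail level and the number of signals contribute separate factors, so the
self-bound for one budget survives in any dimension, while uniformity over
budgets is no longer cheap.

The results have three limitations. First, transitions may depend on the stage.
Our upper bound applies to stationary MDPs, but there it does not recover the
horizon-free leading term known for one signal. Second, for unequal levels we
prove the individual rates only with $\kappa=\min\{d,S\}$. We do not know
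whether $\kappa$ can then also be capped at $H$. Third, the algorithm searches
over all budget vectors and multipliers, and we make no claim of computational
efficiency. We have not optimized the logarithmic factors.

\appendix

\section{Proof of the auxiliary bounds}
\label{app:aux}

For each $x$, draw in advance two independent i.i.d.\ sequences with law $P_x$,
the \emph{open list} and the \emph{sealed list}. The $n$th open or sealed visit
to $x$ moves to the $n$th entry of the corresponding list. Parts (i) and (ii)
of Proposition~\ref{prop:aux} concern only the open lists, and each fails with
probability at most $\delta/4$. Parts (iii) and (iv) together fail with
probability at most $\delta/2$.

For a function $f$ and a pair $(z,a)$, write
\[
  \bar f(s'):=\E_{r\sim R_x}f(h+1,s',(y+r)\wedge1).
\]
Then $(\hP-P)f(z,a)=(\hP_x-P_x)\bar f$. The variances of $\bar f$ under $P_x$
and $\hP_x$ are at most $\Var f(z,a)$ and $\hVar f(z,a)$, respectively.

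\subsection{The comparator}

Consider $n$ i.i.d.\ variables in $[0,1]$ with plug-in variance $\hat s^2$. By
\citep[Theorem~1]{audibert2009}, with probability at least $1-3\mathrm e^{-t}$
the error of their average is at most
\[
  \sqrt{2\hat s^2t/n}+3t/n\le\hat s^2+4t/n.
\]
Take $t=C_0\kappa L/8$. The inequality in (i) is trivial when $n_p(x)=0$.

Suppose that $\kappa\in\{d,H\}$. Let $\cN^*$ be the set of $z$ at which that
inequality fails for some $a$, $i$ and sample size $n\le K$. By \eqref{eq:nu},
\[
  \E[\nu(\cN^*)]\le\mathrm e^{C\kappa L}\cdot3AdK\mathrm e^{-t}\le\delta/(4K),
\]
and Markov's inequality proves (i). If $\kappa=S$, take instead a union bound
over $x$, $n\le K$ and the grid of mesh $1/K$ in $[0,1]^S$. Passing from the grid
to an arbitrary function costs at most $3/K\le3/n$. Thus (i) holds with
$\cN^*=\emptyset$.

\subsection{The computed values}

A \emph{schedule} is a sequence $(n_p)_{p\le K}$ such that each map
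$p\mapsto n_p(x)$ is nondecreasing with values in
$\{0,1,2,4,\ldots\}\cap[0,K]$. The realized counts, kept constant after the last
phase, form a schedule. A schedule is specified by the phases at which each
count reaches each power of two. Hence there are at most
$(K+1)^{D(1+\log_2K)}\le\mathrm e^{CDL^2}$ schedules.

Fix a schedule, and compute \eqref{eq:backup} for every $p$ from the prescribed
prefixes of the open lists. For $x=(h,s,a)$, let $\mathcal F_{x,p,j}$ be the
family of functions $\overline{W_{j+1}-W_j}$ obtained as $b$, $\lambda$ and $y$
vary. This family is determined by the open lists of stages after $h$. By
\eqref{eq:ranges}, each member takes values in an interval of length
$\gamma_j^2$.

We claim that $\mathcal F_{x,p,j}$ contains a $1/K$-net, in the maximum norm, of
log-cardinality at most $C\kappa L^2/\gamma_j^2$. In the plain case, $j=0$, the
vectors $b$ and $y$ lie in $\cB^d$, and $W$ is $1$-Lipschitz in $\lambda$ for the
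$\ell_1$ norm. This gives the bound $CdL$. The family also lies in $[0,1]^S$,
which gives $CSL$. In the sparse case, $\psi_j$ and $\psi_{j+1}$ involve only the
coordinates sampled at levels up to $j+1$, and so do $W_j$ and $W_{j+1}$. A
member of the family is therefore determined by the list of triples
$(i,b_i,y_i)$ for these samples. Its log-cardinality is at most
\[
  (t_1+\cdots+t_{j+1})\log(d|\cB|^2)\le C4^jHL^2,
\]
which proves the claim.

Put $\vartheta=1/(16J\gamma_j^2)$. For a fixed member $f$ and $n\ge1$ samples,
the exponential form of Bernstein's inequality gives
\[
  \Pr\Bigl(|(\hP_x-P_x)f|>\vartheta\Var_{P_x}(f)+\frac t{\vartheta n}\Bigr)
  \le2\mathrm e^{-t}.
\]
Take a union bound over the nets and over $p$ and $j$. Passing from a net to the
whole family costs at most $C/K\le C/n$. Let $\xi_x'$ be the least nonnegative
number such that
\[
  |(\hP_x-P_x)f|\le\frac{\Var_{P_x}(f)}{16J\gamma_j^2}
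  +\frac{16J(C\kappa L^2+\xi_x')}{n_p(x)\vee1}
\]
for all $p$, $j$ and $f\in\mathcal F_{x,p,j}$. The case $n_p(x)=0$ imposes no
condition. For a suitable $C$, we have shown that
$\Pr(\xi_x'>t)\le\mathrm e^{-t}$ conditionally on the lists of later stages.

Under this conditioning, the variables $\xi_x'$ of stage $h$ are independent,
and those of later stages are fixed. Integrating out stages $1,2,\ldots,H$ in
turn gives $\E\exp(\frac12\sum_x\xi_x')\le2^D$. Markov's inequality and a union
bound show that, with probability at least $1-\delta/4$, every schedule has
$\sum_x\xi_x'\le CDL^2$. Taking $\xi_x=16(C\kappa L^2+\xi_x')$ for the realized
schedule proves (ii).

\subsection{The rehearsals}

For adapted indicators $I_t$ with conditional means $\bar I_t$, Ville's
inequality shows that each of the bounds
\begin{equation}
  \sum_{t\le T}I_t\le2\sum_{t\le T}\bar I_t+L,
  \qquad
  \sum_{t\le T}I_t\ge\frac12\sum_{t\le T}\bar I_t-L
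  \label{eq:counts}
\end{equation}
holds for all $T$ with probability at least $1-\mathrm e^{-L}$. This subsection
uses at most $7DKd$ events with that failure probability, for a total below
$\delta/2$.

Before each phase, the open and the sealed episodes have the same total
conditional probability of visiting $x$. By \eqref{eq:counts}, at least
$N_p(x)/4-2L$ entries have been stored at $x$. On this event, the lack of a
stored entry is never the sole reason for a stall. The algorithm then coincides
with an idealized version whose simulations read the sealed lists directly and
stall only when $n>N_p(x)/4-2L$. It suffices to analyze that version.

The idealized algorithm never looks at the sealed episodes. Complete each
stalled simulation with fresh independent draws, for the analysis only, and use
the filtration generated by the open episodes and the completed simulations.
Every simulated transition is a previously unread i.i.d.\ draw. Each simulation
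is therefore, conditionally on the past, a true episode of its policy.

\emph{Proof of (iii).} A simulation that does not stall consumes a first-stage
entry, so $M_p\le K/4+1$. All phases but the last are played in full, so
$\sum_pM_p\le2K$.

Fix $x$. Let $T_p$ count the completed simulations through phase $p$ that visit
$x$, and let $Q_p=\sum_{p'\le p}\sum_tq^{\pi_{p',t}}(x)$. At most $N_p(x)/4+1$
simulations of phase $p$ visit $x$. Apply \eqref{eq:counts} to all simulations,
to the open episodes, and to the simulations of each single phase. This gives
\begin{equation}
  \begin{gathered}
  T_p\le2Q_p+L,\qquad N_p(x)\ge24Q_{p-1}-L,\\
  Q_p-Q_{p-1}\le N_p(x)/2+2+2L.
  \end{gathered}
  \label{eq:three}
\end{equation}
If phase $p$ stalls at $x$, then $T_p>N_p(x)/4-2L$, and hence
$2Q_p+4L>6Q_{p-1}$. When $Q_p>4L$, this forces $Q_p>2Q_{p-1}$, which can happen
at most $CL$ times. When $Q_p\le4L$, we have $T_p\le9L$, and each stall at $x$
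is one of these visits. So each triple causes at most $CL$ stalls, and there
are at most $CDL$ phases.

Since $N_p(x)\le2n_p(x)$, the last two bounds in \eqref{eq:three} give
$1+Q_p\le CL(n_p(x)\vee1)$. Consequently,
\[
  \sum_p\frac{Q_p-Q_{p-1}}{n_p(x)\vee1}
  \le CL\sum_p\frac{Q_p-Q_{p-1}}{1+Q_p}
  \le CL\log(1+2K)\le CL^2.
\]

\emph{Proof of (iv).} Fix a phase, write $X^t=X(Z^t)$, and let $\E_t$ denote the
conditional expectation before simulation $t$. The definition of $\lambda_t$
gives $\sum_i\prod_t(1+X_i^t)=d\prod_t(1+\langle\lambda_t,X^t\rangle)$. Hence,
for every $i$,
\[
  \sum_t\log(1+X_i^t)\le\log d+\sum_t\log(1+\langle\lambda_t,X^t\rangle).
\]
Since $(1+X_i^t)^{-1}\le1-X_i^t+2(X_i^t)^2$, both of the products
\[
  \prod_t\frac{\exp\E_t[X_i^t-2(X_i^t)^2]}{1+X_i^t},
  \qquad
  \prod_t\frac{1+\langle\lambda_t,X^t\rangle}
  {\exp\E_t[\langle\lambda_t,X^t\rangle]}
\]
are nonnegative supermartingales. By Ville's inequality, each stays below
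$\mathrm e^L$ with probability at least $1-\mathrm e^{-L}$. Taking logarithms at
$t=M_p$ and using $\log d\le L$ proves (iv).\qed

\section{Construction of the priors}
\label{app:priors}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
We use the following consequence of Bernstein's theorem on polynomial
approximation of $|t|$; see \citep{lepski1999} and \citep[Lemma~1]{cai2011}. For
every integer $\Lambda\ge1$ there are probability measures $\varpi_0,\varpi_1$ on
$[-1,1]$ whose moments of order at most $\Lambda$ agree, and for which
\[
  \Delta:=\int|t|\,d\varpi_1-\int|t|\,d\varpi_0\ge1/(C\Lambda).
\]

First take the product priors $\varpi_0^{\otimes I}$ and $\varpi_1^{\otimes I}$.
The positions of the $n$ draws have the same law under both, so condition on
them. Suppose that position $j$ occurs $n_j$ times. Relative to the uniform law
on these $n_j$ bits, the mixture density has Walsh coefficients
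$\alpha^l\int t^l\,d\varpi$ in degree $l$. By Parseval's identity, the squared
total variation distance for this position is at most
$\sum_{l>\Lambda}\binom{n_j}{l}\alpha^{2l}$. Moreover,
\[
  \alpha^{2l}\,\E\binom{n_j}{l}=\binom nl\frac{\alpha^{2l}}{m^l}\le\frac1{l!}.
\]
Summing over the positions and using Jensen's inequality bounds the total
variation distance by $m/\sqrt{\Lambda!}$, which tends to zero with $N$.

Now obtain $\Pi_0$ and $\Pi_1$ by conditioning each product prior on
$\|\theta\|$ being within $\Delta/3$ of its mean. The supports then have the
required gap $\Delta/3$. By Hoeffding's inequality, each conditioning changes the
prior by at most $2\exp(-2m\Delta^2/9)$ in total variation. This also tends to
zero, so the final distance is at most $1/4$ for large $N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Audibert et~al.(2009)]{audibert2009}
J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari.
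Exploration--exploitation tradeoff using variance estimates in multi-armed
bandits. \emph{Theoret. Comput. Sci.}, 410, 2009.

\bibitem[Bastani et~al.(2022)]{bastani2022}
O.~Bastani, Y.~J. Ma, E.~Shen, and W.~Xu.
Regret bounds for risk-sensitive reinforcement learning. In \emph{NeurIPS}, 2022.

\bibitem[B\"auerle and Ott(2011)]{bauerle2011}
N.~B\"auerle and J.~Ott.
Markov decision processes with average-value-at-risk criteria.
\emph{Math. Methods Oper. Res.}, 74, 2011.

\bibitem[Borkar and Jain(2014)]{borkar2014}
V.~Borkar and R.~Jain.
Risk-constrained Markov decision processes.
\emph{IEEE Trans. Automat. Control}, 59, 2014.

\bibitem[Cai and Low(2011)]{cai2011}
T.~T. Cai and M.~G. Low.
Testing composite hypotheses, Hermite polynomials and optimal estimation of a
nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesabianchi2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
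Improved second-order bounds for prediction with expert advice.
\emph{Mach. Learn.}, 66, 2007.

\bibitem[Chen et~al.(2024)]{chen2024}
Yu~Chen, X.~Zhang, S.~Wang, and L.~Huang.
Provable risk-sensitive distributional reinforcement learning with general
function approximation. arXiv:2402.18159, 2024.

\bibitem[Chen(2026a)]{chen2026a}
Yuanlong Chen.
Continuity-free near-minimax leading-order regret for CVaR-UCBVI.
arXiv:2608.28960, 2026.

\bibitem[Chen(2026b)]{chen2026b}
Yuanlong Chen.
Horizon-free tabular reinforcement learning is harder than contextual bandits.
arXiv:2612.21737, 2026.

\bibitem[Chow et~al.(2018)]{chow2018}
Y.~Chow, M.~Ghavamzadeh, L.~Janson, and M.~Pavone.
Risk-constrained reinforcement learning with percentile risk criteria.
\emph{J. Mach. Learn. Res.}, 18, 2018.

\bibitem[Cohen and Yankovitz(2024)]{cohen2024}
G.~Cohen and T.~Yankovitz.
Asymptotically-good RLCCs with $(\log n)^{2+o(1)}$ queries. In \emph{CCC}, 2024.

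\bibitem[Domingues et~al.(2021)]{domingues2021}
O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko.
Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited.
In \emph{ALT}, 2021.

\bibitem[Efroni et~al.(2020)]{efroni2020}
Y.~Efroni, S.~Mannor, and M.~Pirotta.
Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

\bibitem[Fonteneau et~al.(2010)]{fonteneau2010}
R.~Fonteneau, S.~Murphy, L.~Wehenkel, and D.~Ernst.
Model-free Monte Carlo-like policy evaluation. In \emph{AISTATS}, 2010.

\bibitem[Ghosh and Moharrami(2025)]{ghosh2025}
A.~Ghosh and M.~Moharrami.
Online learning in risk sensitive constrained MDP. In \emph{ICML}, 2025.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem[Kumar and Mon(2024)]{kumar2024}
V.~M. Kumar and G.~Mon.
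Relaxed local correctability from local testing. In \emph{STOC}, 2024.

\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny.
On estimation of the $L_r$ norm of a regression function.
\emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem[Li et~al.(2024)]{li2024}
G.~Li, L.~Shi, Yuxin Chen, Y.~Chi, and Y.~Wei.
Settling the sample complexity of model-based offline reinforcement learning.
\emph{Ann. Statist.}, 52, 2024.

\bibitem[Miryoosefi et~al.(2019)]{miryoosefi2019}
S.~Miryoosefi, K.~Brantley, H.~Daum\'e~III, M.~Dud\'{\i}k, and R.~Schapire.
Reinforcement learning with convex constraints. In \emph{NeurIPS}, 2019.

\bibitem[M\"uller et~al.(2024)]{muller2024}
A.~M\"uller, P.~Alatur, V.~Cevher, G.~Ramponi, and N.~He.
Truly no-regret learning in constrained MDPs. In \emph{ICML}, 2024.

\bibitem[Ossiander(1987)]{ossiander1987}
M.~Ossiander.
A central limit theorem under metric entropy with $L_2$ bracketing.
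\emph{Ann. Probab.}, 15, 1987.

\bibitem[Pisier(1981)]{pisier1981}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk. \emph{J. Risk}, 2, 2000.

\bibitem[Sipser and Spielman(1996)]{sipser1996}
M.~Sipser and D.~A. Spielman.
Expander codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.

\bibitem[Wang et~al.(2023)]{wang2023}
K.~Wang, N.~Kallus, and W.~Sun.
Near-minimax-optimal risk-sensitive reinforcement learning with CVaR.
In \emph{ICML}, 2023.

\bibitem[Wang et~al.(2025)]{wang2025}
K.~Wang, D.~Liang, N.~Kallus, and W.~Sun.
A reductions approach to risk-sensitive reinforcement learning with optimized
certainty equivalents. In \emph{ICML}, 2025.

\bibitem[Wang(2026)]{wang2026}
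Yue Wang.
Near-minimax sample complexity for multi-objective reinforcement learning under
generative models. arXiv:2611.05562, 2026.

\bibitem[Zhang et~al.(2024)]{zhang2024}
Z.~Zhang, Yuxin Chen, J.~D. Lee, and S.~S. Du.
Settling the sample complexity of online reinforcement learning.
In \emph{COLT}, 2024.

\end{thebibliography}

\end{document}
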